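# A short convergence proof for successive approximations in average reward Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-person zero-sum Markov games with finitely many states and actions in which, whatever the actions, the system stays in its present state with positive probability. Van der Wal proved that if every pair of pure stationary strategies gives a unichained Markov chain, then any two state distributions at time N − 1 overlap by a fixed positive amount, N being the number of states. It follows that successive approximations converge geometrically. We prove this theorem by one short induction, which treats randomized and history-dependent strategies directly and gives an explicit, attained bound. We also give a short proof of his convergence result, without a rate, for the case where the unichain assumption is replaced by solvability of $Uv=v+ge$.

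## 1. Introduction, Notation and Preliminaries

The purpose of this paper is to simplify the proof of the main theorem of van der Wal [11, theorem 2], the overlap inequality (2.1) below. The original proof is an induction on sets of pairs of states, with a second iteration inside the induction step. A related one-player result is due to Federgruen, Schweitzer and Tijms [7].

The shortest earlier proof known to us, which we recall from memory from the monograph [12], follows the supports of the two distributions forward in time. It shows that under pure Markov strategies the supports increase. If they remain disjoint, each must stall at some step, and two stalled supports contradict the unichain assumption. This gives positivity only. A uniform constant then comes from finiteness, and randomized strategies are handled as mixtures of pure ones. Akian, Gaubert, Naepels and Terver [1] also begin with intersecting supports for pure policies. They obtain an explicit rate and pass to the game by differentiating the value of a matrix game. For one player, Zurek and Chen [13] derive geometric convergence from an error bound and a general rate theorem for averaged iterations, without passing through (2.1).

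In section 2 we do not compare supports. We write the overlap as the probability of a set under one distribution plus the probability of its complement under the other. One of these two terms is then bounded below by an induction involving a single process. No reduction to pure strategies and no separate argument for uniformity is needed.

The tools are familiar. The formula for the overlap is the usual one for total variation distance. Enlarging a target set backwards is the attractor construction of reachability games (cf. [2]). Bounds of the form $\delta^{N-1}$ for products of stochastic matrices occur in Touri and Nedić [10]. The probability of occupying a target is bounded for the same purpose by Chen et al. [4], following Cavazos-Cadena [3], under the stronger assumption that one fixed state is reachable under all policies. What shortens the proof here is choosing the target after the two distributions are given.

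In section 3 we treat the second result of [11]. Apart from elementary facts, our proofs use only the minimax theorem for matrix games.

We keep the notation of [11]. The state space is $S=\{1,\dots,N\}$. In state $i$ the players $P_1$ and $P_2$ choose actions $k$ and $\ell$ from finite nonempty sets $K_i$ and $L_i$. Then $P_2$ pays $r(i,k,\ell)$ to $P_1$, and the next state is $j$ with probability $p(j|i,k,\ell)$. We write $p(A|i,k,\ell)$ for the sum of these probabilities over $j\in A$.

Strategies $\pi$ for $P_1$ and $\rho$ for $P_2$ may be randomized and may depend on the whole history. A *policy* ($f$ for $P_1$, $h$ for $P_2$) assigns to each state a distribution on the player's actions. A Markov strategy is a sequence of policies, and $f^{(\infty)}$ is the stationary strategy that always uses $f$. The state at time $n$ is $S_n$, and $\mathbb P_i^{\pi,\rho}$ is the law of the play started in $i$.

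Let $V_n(\pi,\rho)$ be the vector of expected total rewards over $n$ periods, and let $g(\pi,\rho):=\liminf_n n^{-1}V_n(\pi,\rho)$. The game has value $G$ if $\sup_\pi\inf_\rho g=\inf_\rho\sup_\pi g=G$. A strategy is $\varepsilon$-optimal if it guarantees $G$ up to $\varepsilon$ in every state.

For $w\in\mathbb R^N$, let $\Delta w$ and $\nabla w$ be its largest and smallest components, and put $sp(w):=\Delta w-\nabla w$. Further, $\|w\|$ is the maximum norm and $e$ is the vector of ones. With $r(f,h)$ and $P(f,h)$ the reward vector and transition matrix of a pair of policies, define componentwise

$$L(f,h)v:=r(f,h)+P(f,h)v,\qquad Uv:=\max_f\min_h L(f,h)v .$$

The successive approximations from $v_0\in\mathbb R^N$ are $v_n:=U^nv_0$, and we put $g_n:=v_{n+1}-v_n$.

The minimax theorem, applied in each state, provides policies $f_v,h_v$ with

$$L(f,h_v)v\le Uv\le L(f_v,h)v\quad\text{for all }f,h. \tag{1.1}$$

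Subtracting $L(f_v,h_w)w\le Uw$ from $Uv\le L(f_v,h_w)v$, and then exchanging $v$ and $w$, we get

$$P(f_w,h_v)(v-w)\le Uv-Uw\le P(f_v,h_w)(v-w). \tag{1.2}$$

In particular $\|Uv-Uw\|\le\|v-w\|$, and $U(v+ce)=Uv+ce$ for real $c$. Also, the intervals $[\nabla g_n,\Delta g_n]$ are nested.

The following standard lemma (cf. [11]) explains why one wants $sp(g_n)\to0$.

**Lemma 1.** *Suppose the functional equation*

$$Uv=v+ge \tag{1.3}$$

*has a solution $v^*\in\mathbb R^N$, $g^*\in\mathbb R$. Then the game has value $g^*e$. For every $v$ we have $\nabla(Uv-v)\le g^*\le\Delta(Uv-v)$, and $f_v^{(\infty)}$ and $h_v^{(\infty)}$ are $sp(Uv-v)$-optimal.*

**Proof.** Let $P_1$ use $f_v^{(\infty)}$ against any $\rho$. By (1.1), given the play up to $S_t$, the expectation of the reward at time $t$ plus $v(S_{t+1})-v(S_t)$ is at least $\nabla(Uv-v)$. Sum over $t<n$, divide by $n$ and let $n\to\infty$. This gives $g(f_v^{(\infty)},\rho)\ge\nabla(Uv-v)e$. In the same way $g(\pi,h_v^{(\infty)})\le\Delta(Uv-v)e$ for all $\pi$. For $v=v^*$ these two inequalities identify the value, and for general $v$ they give the other assertions. □

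As in [11], we work with games that satisfy, for some $0<\alpha<1$,

$$p(i|i,k,\ell)\ge\alpha\quad\text{for all }i,k,\ell. \tag{1.4}$$

This can always be arranged by Schweitzer's transformation [9], which replaces $r$ by $(1-\alpha)r$ and $P$ by $\alpha I+(1-\alpha)P$. It multiplies every $L(f,h)v-v$ by $1-\alpha$. Hence it preserves the policies $f_v,h_v$ and the vectors solving (1.3). It also preserves the recurrent classes of each $P(f,h)$.

## 2. The Unichain Case

This section concerns the following condition.

**Unichain assumption.** Every pair of pure stationary strategies gives a Markov chain with exactly one recurrent class. Transient states are allowed.

The main theorem will provide a $\gamma>0$ such that, for all states $i,j$ and all strategies $\pi,\rho,\pi',\rho'$,

$$\sum_{s\in S}\min\bigl\{\mathbb P_i^{\pi,\rho}(S_{N-1}=s),\ \mathbb P_j^{\pi',\rho'}(S_{N-1}=s)\bigr\}\ge\gamma. \tag{2.1}$$

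For $N=1$ the sum equals 1 and $U$ is a translation, so we take $N\ge2$. For completeness we first derive geometric convergence from (2.1). This step is the same as in [11] and goes back to Dobrushin [5].

**Theorem 1.** *Suppose (2.1) holds with some $0<\gamma\le1$ for all states and all Markov strategies. Given $v_0$, put $\theta_n:=(1-\gamma)^{\lfloor n/(N-1)\rfloor}sp(g_0)$, where $0^0=1$. Then there are $g^*\in\mathbb R$ and $v^*\in\mathbb R^N$ such that for all $n$*

i) $sp(g_n)\le\theta_n$ *and* $\|g_n-g^*e\|\le\theta_n$,

ii) $\|v_n-ng^*e-v^*\|\le(N-1)\theta_n/\gamma$,

iii) $Uv^*=v^*+g^*e$.

**Proof.** Repeated use of (1.2) gives $Q'g_n\le g_{n+N-1}\le Qg_n$, where $Q$ and $Q'$ are products of $N-1$ matrices $P(f,h)$. Let $\mu$ be row $i$ of $Q$ and $\nu$ row $j$ of $Q'$. Both are distributions of $S_{N-1}$ under Markov strategies. So with $m:=\min(\mu,\nu)$, the nonnegative row vectors $\mu-m$ and $\nu-m$ have the same sum, which is at most $1-\gamma$. Hence

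$$g_{n+N-1}(i)-g_{n+N-1}(j)\le(\mu-m)g_n-(\nu-m)g_n\le(1-\gamma)\,sp(g_n).$$

The nested intervals $[\nabla g_n,\Delta g_n]$ therefore have length at most $\theta_n$ and shrink to a point $g^*$. This is i).

Next, $v_n-ng^*e=v_0+\sum_{t<n}(g_t-g^*e)$ converges to some $v^*$, with error at most $\sum_{t\ge n}\theta_t\le(N-1)\theta_n/\gamma$. This is ii). Letting $n\to\infty$ in $U(v_n-ng^*e)=v_n-ng^*e+g_n$ gives iii). □

We now come to the main theorem.

**Theorem 2.** *Suppose the unichain assumption and (1.4) hold, and let $\delta$ be the smallest positive transition probability $p(j|i,k,\ell)$. Then (2.1) holds with $\gamma=\delta^{N-1}$ for all states $i,j$ and all strategies $\pi,\rho,\pi',\rho'$, Markov or not.*

**Proof.** Call a nonempty set $C\subset S$ a *trap* if each $s\in C$ has a pair of actions with $p(C|s,k,\ell)=1$. Two traps cannot be disjoint. Otherwise, using these actions on both traps and arbitrary actions elsewhere would give pure stationary strategies with a recurrent class inside each trap.

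We claim that, for any starting state and any strategies,

$$\mathbb P(S_n\in A)\ge\delta^n\quad\text{if } S\setminus A \text{ contains no trap and has at most } n \text{ elements.} \tag{2.2}$$

We use induction on $n$. The case $A=S$ is trivial and covers $n=0$. If $A\ne S$, then, as $S\setminus A$ is not a trap, some state $s\notin A$ has $p(A|s,k,\ell)>0$ for all $k,\ell$. By (1.4) the same is true of every state in $A$. These positive probabilities are at least $\delta$. Conditioning on the play up to time $n-1$, actions included, and applying the induction hypothesis to $A\cup\{s\}$, we get

$$\mathbb P(S_n\in A)\ge\delta\,\mathbb P(S_{n-1}\in A\cup\{s\})\ge\delta^n .$$

Now let $\mu$ and $\nu$ be the two distributions in (2.1). Put $A:=\{s\mid\mu(s)\le\nu(s)\}$ and $B:=S\setminus A$, so that

$$\sum_{s\in S}\min\{\mu(s),\nu(s)\}=\mu(A)+\nu(B).$$

One of the disjoint sets $A,B$ contains no trap. It has at most $N-1$ elements, because $S$ is a trap. By (2.2) the other set has probability at least $\delta^{N-1}$ under both $\mu$ and $\nu$. □

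**Remark.** Neither the time $N-1$ nor the constant can be improved in general. Let $0<\delta\le\frac12$ and give each player one action. Let state $N$ be absorbing, and let each $s<N$ move to $s+1$ with probability $\delta$ and stay otherwise. For the starting states 1 and $N$, the overlap is 0 before time $N-1$ and exactly $\delta^{N-1}$ at that time.

Thus, under the unichain assumption and (1.4), theorems 1 and 2 and lemma 1 show that the game has a value independent of the starting state. The vectors $v_n$ and $v_{n+1}$ give a band of width at most $\theta_n$ for this value, and $\theta_n$-optimal stationary strategies for both players.

## 3. The Case of a Solvable Functional Equation

We now drop the unichain assumption and suppose instead that (1.3) has a solution. The next theorem contains theorems 3 and 4 of [11]. It is also a consequence of Ishikawa's theorem on averaged nonexpansive maps [8] (cf. [1, theorem 15]), which we do not use. From lemma 8 of [11] we keep the observation that a maximal increment must already have been maximal one step earlier. A single extremal choice among the limit points replaces lemmas 4–7 and 9 of that paper.

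**Theorem 3.** *Suppose (1.4) holds and $Uv^*=v^*+g^*e$. Then for every $v_0$ the sequence $v_n-ng^*e$ converges to a vector $\tilde v$ with $U\tilde v=\tilde v+g^*e$. In particular $g_n\to g^*e$.*

**Proof.** Put $Tv:=Uv-g^*e$ and $x_n:=v_n-ng^*e=T^nv_0$. The map $T$ is nonexpansive and fixes $v^*$, so $(x_n)$ is bounded. Its set $\Omega$ of limit points is therefore nonempty and compact. Every $x\in\Omega$ equals $Ty$ for some $y\in\Omega$: if $x_{n_k}\to x$, take for $y$ a limit point of $(x_{n_k-1})$.

Let $M$ be the maximum of $(Tx-x)(i)$ over $(x,i)\in\Omega\times S$. From the compact set of maximizing pairs choose one with $x(i)$ smallest, and write $x=Ty$ with $y\in\Omega$. Then $x-y=Ty-y\le Me$, so (1.2) and (1.4) give

$$M=(Tx-Ty)(i)\le\alpha\,(x-y)(i)+(1-\alpha)M\le M.$$

Hence $(Ty-y)(i)=(x-y)(i)=M$, and $(y,i)$ is a maximizing pair as well. Our choice forces $y(i)\ge x(i)$, that is, $M\le0$. So $Tx\le x$ for all $x\in\Omega$.

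The same argument, applied to a minimizing pair with $x(i)$ largest and using the left half of (1.2), gives $Tx\ge x$ for all $x\in\Omega$. Thus any $\tilde v\in\Omega$ is a fixed point of $T$. The distances $\|x_n-\tilde v\|$ are then nonincreasing, and a subsequence of them tends to 0. So $x_n\to\tilde v$. □

By lemma 1, under the assumptions of theorem 3 we again obtain, for every $\varepsilon>0$, an $\varepsilon$-band for the value and $\varepsilon$-optimal stationary strategies.

It is suggested at the end of [11] that this convergence is also geometric. A recursive game of the kind studied by Everett [6] shows that it need not be. Let state 2 be absorbing with reward 0, and give both players two actions in state 1. There the pair $(1,1)$ keeps the system in state 1, and every other pair leads to each of the two states with probability $\frac12$. The pair $(2,2)$ pays $\frac12$ and the others pay 0. Then (1.4) holds, and $U0=0$, so (1.3) is solvable.

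For $a\ge0$ the matrix game $\operatorname{diag}(a,1)$ has value $a/(1+a)$. Starting from $v_0=(1,0)$ we therefore get $v_n=(a_n,0)$ with

$$a_{n+1}=\frac12\Bigl(a_n+\frac{a_n}{1+a_n}\Bigr)\ge\frac{a_n}{1+a_n}.$$

By induction $1/(n+1)\le a_n\le1$, and so

$$sp(g_n)=\frac{a_n^2}{2(1+a_n)}\ge\frac1{4(n+1)^2}.$$
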